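# On the smallest condition number of rank decompositions of $n\times n\times n$ tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the geometric condition number of a rank-$r$ decomposition of a real $n\times n\times n$ tensor can be. It is infinite when $r$ exceeds the parameter count $n^3/(3n-2)\sim n^2/3$, and for Gaussian factor matrices it diverges as $3r/n^2\to1$. We show that this divergence can be avoided. There is an absolute constant $K$ such that decompositions with condition number at most $K$ exist in all ranks up to $(1-O(1/\log n))\,n^2/3$. If $n=3\cdot 8^L$ with $L\ge2$, they exist up to rank $n^2/3-9n$, where the Gaussian average is at least $\sqrt{n/28}$. We do not compute $K$, but we prove a lower bound for all decompositions which implies $K\ge\sqrt{7/3}$.

**Keywords** tensor rank decomposition; CPD; condition number; generic rank; Terracini's lemma; finite geometry

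## 1. Introduction

Three-way data are often analyzed by writing them as a sum of simple components. A *tensor rank decomposition*, or *canonical polyadic decomposition* (CPD), of $\mathfrak A\in\mathbb R^{n\times n\times n}$ is an expression

$$
\mathfrak A=\mathfrak A_1+\dots+\mathfrak A_r,\qquad \mathfrak A_p=\mathbf a_p\otimes\mathbf b_p\otimes\mathbf c_p,
$$

with as few terms as possible. The terms can be interpreted only if they are not too sensitive to errors in $\mathfrak A$.

This sensitivity is measured by the geometric condition number of Breiding and Vannieuwenhoven [4]. Let $\mathcal S$ be the Segre manifold of rank-1 tensors, which has dimension $3n-2$. By [4, Theorem 1.1], the condition number of a *rank-1 tuple* $\mathfrak p=(\mathfrak A_1,\dots,\mathfrak A_r)\in\mathcal S^{\times r}$ satisfies

$$
\frac1{\kappa(\mathfrak p)}=\min\Big\{\|\mathfrak T_1+\dots+\mathfrak T_r\| \;:\; \mathfrak T_p\in \mathrm T_{\mathfrak A_p}\mathcal S,\ \sum_p\|\mathfrak T_p\|^2=1\Big\}.
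\tag{1.1}
$$

It is finite exactly when the sum of the tangent spaces is direct, which requires $r\le n^3/(3n-2)$.

In [5], Breiding and Vannieuwenhoven studied the average of $\kappa$ over *random rank-1 tuples*, whose factors have independent standard normal entries. They also noted that $\kappa\ge1$ for all tuples [5, Lemma 3.1]. We study the best case at a prescribed length,

$$
\kappa_{\min}(n,r):=\inf_{\mathfrak p\in\mathcal S^{\times r}}\kappa(\mathfrak p).
$$

As $r$ approaches $n^2/3$, the tangent spaces must fill almost the whole space. *Does this force every decomposition to be ill-conditioned?* The answer is no.

**Corollary 1.1.** *There is an absolute constant $K_0$ with the following properties.*

1. *Let $0<\alpha<1$, let $n$ be sufficiently large in terms of $\alpha$, and put $r=\lfloor\alpha n^2/3\rfloor$. Some tensor of rank $r$ in $\mathbb R^{n\times n\times n}$ has a CPD with $\kappa\le K_0$, whereas random rank-1 tuples of length $r$ satisfy $\mathbb E[\kappa]\ge(2-2\alpha)^{-1/2}$.*
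2. *Let $n=3\cdot8^L$ with $L\ge2$, and put $r=n^2/3-9n$. Some tensor of rank $r$ has a CPD with $\kappa\le K_0$, whereas $\mathbb E[\kappa]\ge\sqrt{n/28}$.*

The point of the first statement is that $K_0$ does not depend on $\alpha$. In the second, the tangent spaces span all but a fraction $O(1/n)$ of the dimensions and remain uniformly independent.

The closest earlier results are qualitative. Following Strassen [10], Lickteig [8] determined the dimensions of the secant varieties in this format. By Terracini's lemma, his result gives $\kappa_{\min}(n,r)<\infty$ for all $r\le n^3/(3n-2)$. Abo, Ottaviani and Peterson [1] developed a general splitting method for such statements. These arguments give no bound on $\kappa$ that is uniform in $n$. Splitting into $3\times3\times3$ blocks, for instance, puts about $n$ factors in one three-dimensional space, so two of them are almost parallel. Tuples with two parallel factors are ill-posed [5, proof of Lemma 3.6].

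On the quantitative side, orthogonal decompositions have $\kappa=1$ [4], but they exist only for $r\le n$. The articles [2, 3, 5] prove lower bounds on the tails and moments of $\kappa$ in random models. Robust recovery of random symmetric third-order tensors was obtained in [9] up to rank $n^{3/2}/\operatorname{polylog}n$. We know of no earlier study of $\kappa_{\min}$ near the parameter count.

### Statement of the technical contributions

The main result is the following upper bound.

**Theorem 1.2.** *There are absolute constants $K$ and $c_0$ such that $\kappa_{\min}(n,r)\le K$ in each of the following cases:*

1. *$n=3\cdot8^L$ with $L\ge2$, and $r\le\frac13(n-3)(n-24)$;*
2. *$n\ge2$ is arbitrary, and $r\le\big(1-\frac{c_0}{\log n}\big)\frac{n^2}3$.*

For part 1, we index coordinates by a vector space over the field with eight elements and place a copy of one fixed tuple on each of its planes. After some rows are discarded, the Jacobian is block diagonal. Its blocks come from a finite list that does not depend on $n$, so rank conditions on these blocks give a uniform bound. For part 2, we glue such tuples along a Latin square, twisting the copies by anticommuting matrices.

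Filling the blocks of a design with copies of a small object is a standard device of design theory [12]. A related use of designs to build sparse frames appears in [7]. The block decompositions below are instances of the splitting idea of [1].

The upper bound is complemented by two elementary lower bounds. The first is in the spirit of Welch's bound [11].

**Theorem 1.3.** *Let $n\ge2$.*

1. *If $r\ge n$, every $\mathfrak p\in\mathcal S^{\times r}$ satisfies*
$$\kappa(\mathfrak p)^2\ge1+\frac{4(r-n)}{n(n-1)}.$$
2. *If $\delta:=1-(r-1)(3n-2)/n^3>0$, a random rank-1 tuple of length $r$ satisfies $\mathbb E[\kappa]\ge\delta^{-1/2}$, and $\operatorname{Prob}\{\kappa\le x\}\le\delta x^2$ for all $x>0$.*

*Remark.* The first bound shows that $K\ge\sqrt{7/3}$. Our proof expresses $K$ through singular values of finitely many fixed matrices. We have not estimated them, and the resulting constant is presumably large.

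### Structure of the article

Section 2 collects preliminary material. Section 3 proves Theorem 1.3 and derives Corollary 1.1 from Theorem 1.2. The two parts of Theorem 1.2 are proved in Sections 4 and 5, with one computation postponed to Appendix A. Section 6 contains our conclusions.

## 2. Preliminaries and notation

Norms of vectors and tensors are Euclidean. Norms of matrices are spectral, except for the Frobenius norm $\|\cdot\|_F$. The standard basis of $\mathbb R^3$ is $(\mathbf e_i)_{i\in\mathbb Z_3}$, and $P$ is the cyclic shift $P\mathbf e_i=\mathbf e_{i+1}$.

A *family* is a finite list of triples $(\mathbf a_p,\mathbf b_p,\mathbf c_p)$ of nonzero vectors in a Euclidean space. Its *Jacobian* $J$ maps $\xi=(\mathbf u_p,\mathbf v_p,\mathbf w_p)_p$ to

$$
J\xi=\sum_p\big(\mathbf u_p\otimes\mathbf b_p\otimes\mathbf c_p+\mathbf a_p\otimes\mathbf v_p\otimes\mathbf c_p+\mathbf a_p\otimes\mathbf b_p\otimes\mathbf w_p\big).
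$$

We refer to the three kinds of terms as *directions* 1, 2 and 3. The $p$th summand ranges over the tangent space at $\mathbf a_p\otimes\mathbf b_p\otimes\mathbf c_p$. The kernel of $J$ contains

$$
\mathcal N=\{(\lambda_p\mathbf a_p,\mu_p\mathbf b_p,\nu_p\mathbf c_p)_p:\lambda_p+\mu_p+\nu_p=0\text{ for all }p\},
$$

which has two dimensions for each triple.

**Definition 2.1.** A family is *$\sigma$-stable* if $\|J\xi\|\ge\sigma\operatorname{dist}(\xi,\mathcal N)$ for all $\xi$.

**Lemma 2.2.** *Consider a $\sigma$-stable family, with $\sigma>0$.*

1. *Every subfamily is $\sigma$-stable.*
2. *If $A,B,C$ and their inverses have norm at most $\rho$, then $(A\mathbf a_p,B\mathbf b_p,C\mathbf c_p)_p$ is $\sigma\rho^{-4}$-stable.*
3. *If all its vectors have norm at most $R$, its rank-1 tuple has $\kappa\le\sqrt3R^2/\sigma$. This bound persists when the vectors are padded with zeros.*

*Proof.* The first statement holds because $\mathcal N$ is an orthogonal sum over $p$. For the second, the new Jacobian maps $(A\mathbf u_p,B\mathbf v_p,C\mathbf w_p)_p$ to $(A\otimes B\otimes C)J\xi$.

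For the third, represent tangent vectors $\mathfrak T_p$ by some $\xi\perp\mathcal N$. Then $\sum\|\mathfrak T_p\|^2\le3R^4\|\xi\|^2$ and $\|\sum\mathfrak T_p\|\ge\sigma\|\xi\|$, so (1.1) applies.

Padding is a special case of the invariance proved in [6], and can be seen directly. A new unit vector $\mathbf e$ in the first factor adds orthogonal components $\lambda_p\mathbf e\otimes\mathbf b_p\otimes\mathbf c_p$ to the tangent vectors. These obey the old bound, as one sees by replacing $\mathbf e$ with an old unit vector. The other factors are treated alike. ∎

For complex $3\times3$ matrices $A,B,C$, let $\Lambda(A,B,C)$ be the $27\times27$ matrix of the map

$$
(\mathbf u_i,\mathbf v_i,\mathbf w_i)_{i\in\mathbb Z_3}\mapsto\sum_i\big(\mathbf u_i\otimes B\mathbf e_i\otimes\mathbf e_i+\mathbf e_i\otimes\mathbf v_i\otimes C\mathbf e_i+A\mathbf e_i\otimes\mathbf e_i\otimes\mathbf w_i\big).
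$$

We say that the entry $(i+j,i+k,i+l)$ of a $3\times3\times3$ tensor has *position $jkl$ relative to $i$*. The next lemma is the case $(0;3,3,3)$ of [1, Proposition 3.17(iv)]. We include a proof for completeness.

**Lemma 2.3.** *The polynomial $\det\Lambda(A,B,C)$ is not zero.*

*Proof.* Take $A=C=I+P$ and $B=I+P^2$. Write $u_i^j$ for coordinate $i+j$ of $\mathbf u_i$, and similarly for $\mathbf v_i,\mathbf w_i$. Relative to $i$, the entries of the image are

$$
\begin{array}{lll}
120:\ u_i^1, & 010:\ v_i^1, & 002:\ w_i^2,\\
100:\ u_i^1+w_i^0, & 200:\ u_i^2+v_{i-1}^1, & 021:\ v_i^2+w_{i-1}^2,\\
000:\ u_i^0+v_i^0+w_i^0,\quad & 001:\ w_i^1+v_i^0+u_{i+1}^2,\quad & 020:\ v_i^2+u_i^0+w_{i-1}^1 .
\end{array}
$$

Suppose they all vanish. The first two rows give $u^1=v^1=w^2=w^0=u^2=v^2=0$. The last row gives $u_i^0=-v_i^0=w_i^1$ and $u_i^0=-u_{i-1}^0$. Since 3 is odd, these variables vanish too. ∎

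For invertible real matrices, define the nine-dimensional spaces

$$
\mathcal L_1(B,C)=\sum_i\mathbb R^3\otimes B\mathbf e_i\otimes C\mathbf e_i,\quad
\mathcal L_2(A,C)=\sum_iA\mathbf e_i\otimes\mathbb R^3\otimes C\mathbf e_i,\quad
\mathcal L_3(A,B)=\sum_iA\mathbf e_i\otimes B\mathbf e_i\otimes\mathbb R^3 .
$$

Applying $A_2^{-1}\otimes B_3^{-1}\otimes C_1^{-1}$ shows that the sum $\mathcal L_1(B_1,C_1)+\mathcal L_2(A_2,C_2)+\mathcal L_3(A_3,B_3)$ is direct if and only if

$$
\det\Lambda(A_2^{-1}A_3,\;B_3^{-1}B_1,\;C_1^{-1}C_2)\ne0.
\tag{2.1}
$$

## 3. Lower bounds for the condition number

*Proof of Theorem 1.3.* (1) We may assume that $\kappa<\infty$ and that all factors are unit vectors. The matrix $Y$ with columns $\mathbf b_q\otimes\mathbf c_q$ is then injective, because a relation among its columns, tensored with a nonzero vector, is a relation among the tangent spaces.

Fix $p$ and a unit vector $\mathbf y\perp\mathbf b_p$. Put $\mathbf x=Y^\dagger(\mathbf y\otimes\mathbf c_p)$, where $\dagger$ denotes the pseudoinverse, and consider the tangent vectors

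$$
\mathfrak T_q=-2x_q\,\mathbf a_p\otimes\mathbf b_q\otimes\mathbf c_q+\delta_{pq}\,\mathbf a_p\otimes\mathbf y\otimes\mathbf c_p .
$$

Their sum is $\mathbf a_p\otimes(I-2YY^\dagger)(\mathbf y\otimes\mathbf c_p)$. It has norm 1 because $I-2YY^\dagger$ is orthogonal. Hence (1.1) gives

$$
\kappa^2\ge1+4\|Y^\dagger(\mathbf y\otimes\mathbf c_p)\|^2.
\tag{3.1}
$$

Let $Z=[\mathbf c_1\cdots\mathbf c_r]$. We have $(I\otimes ZZ^\dagger)Y=Y$ and $\|(I\otimes Z^\dagger)Y\|_F^2=\|Z^\dagger Z\|_F^2\le n$. By Cauchy–Schwarz,

$$
r=\operatorname{tr}\big(Y^\dagger(I\otimes Z)(I\otimes Z^\dagger)Y\big)\le\sqrt n\,\|Y^\dagger(I\otimes Z)\|_F .
$$

For each $p$, let $\mathbf y$ run through an orthonormal basis containing $\mathbf b_p$. The $rn$ numbers $\|Y^\dagger(\mathbf y\otimes\mathbf c_p)\|^2$ then add up to at least $r^2/n$. The $r$ numbers with $\mathbf y=\mathbf b_p$ equal 1. So one of the others is at least $(r-n)/(n(n-1))$, and (3.1) proves the claim.

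(2) Condition on the first $r-1$ terms. If the sum of their tangent spaces is not direct, then $\kappa=\infty$. Otherwise, the projection $\pi$ onto its orthogonal complement has rank $\delta n^3$. Put $\mathfrak B=\mathfrak A_r/\|\mathfrak A_r\|$. This is a tangent vector at $\mathfrak A_r$, so $\kappa^{-1}\le\|\pi\mathfrak B\|$ by (1.1). The second-moment matrix of $\mathfrak B$ is $n^{-3}I$. Therefore $\mathbb E[\kappa^{-2}]\le\delta$, and the inequalities of Jensen and Markov finish the proof. ∎

*Proof of Corollary 1.1, assuming Theorem 1.2.* In both cases Theorem 1.2 applies. By continuity of (1.1), the tuples with $\kappa<K_0:=K+1$ form a nonempty open set. The addition map is an immersion on this set, so its image has dimension $r(3n-2)$. The tensors of rank less than $r$ form a semialgebraic set of smaller dimension. Hence the image contains a tensor of rank $r$.

The estimates for the average follow from Theorem 1.3(2). In the first case $\delta\to1-\alpha$. In the second, $\delta n^3=\frac{83}3n^2-15n-2\le28n^2$. ∎

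## 4. Well-conditioned decompositions from a finite geometry

In this section we prove Theorem 1.2(1).

### 4.1. The construction

Let $\mathbb F=\mathbb F_2(\zeta)$, with $\zeta^3=\zeta+1$, be the field with eight elements. Let $G=\mathbb F^L$ and $\mathcal H=\mathbb R^3\otimes\mathbb R^G$, so that $\dim\mathcal H=3\cdot8^L$. We regard elements of $\mathcal H$ as functions $G\to\mathbb R^3$, and write $\mathbf x[g]$ for the function with value $\mathbf x$ at $g$ and zero elsewhere. A tensor in $\mathcal H^{\otimes3}$ consists of $3\times3\times3$ *cells*, indexed by $G^3$.

For an $\mathbb F$-vector space $E$, let $\Omega(E)$ be the set of linearly independent pairs $\omega=(x,y)$ in $E$. To each $\omega$ we attach six vectors:

$$
x,\quad y,\quad z=x+y,\quad x'=x+\zeta y,\quad y'=\zeta x+\zeta^3y,\quad z'=x'+y'=\zeta^3x+y .
$$

Their slopes $0,\infty,1,\zeta,\zeta^2,\zeta^4$ are distinct. Thus any two of the six span the same plane as $\omega$, and the map from $\omega$ to this pair is a bijection of $\Omega(E)$.

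A *table* assigns matrices $A_\omega,B_\omega,C_\omega\in\mathrm{GL}_3(\mathbb R)$ to each $\omega\in\Omega(\mathbb F^2)$. We will fix one in Lemma 4.2. For each two-dimensional subspace $E\subset G$, choose an isomorphism with $\mathbb F^2$ and use it to copy the table to $\Omega(E)$. This defines the three matrices for all $\omega\in\Omega(G)$.

For real parameters $s,t$, let $\mathcal F_L(s,t)$ be the family indexed by $p=(i,\omega)\in\mathbb Z_3\times\Omega(G)$ with

$$
\begin{aligned}
\mathbf a_p&=\mathbf e_i[x]+s\,\mathbf e_{i+1}[y]+t\,(A_\omega\mathbf e_i)[x'],\\
\mathbf b_p&=\mathbf e_i[y]+s\,\mathbf e_{i+2}[x]+s\,\mathbf e_{i+2}[z]+t\,(B_\omega\mathbf e_i)[y'],\\
\mathbf c_p&=\mathbf e_i[z]+s\,\mathbf e_{i+1}[y]+t\,(C_\omega\mathbf e_i)[z'].
\end{aligned}
\tag{4.1}
$$

**Proposition 4.1.** *There are a table of matrices of norm at most 1 and a nonzero real polynomial $\phi$ with the following property. If $\phi(s,t)\neq0$, there is a $\sigma>0$ such that $\mathcal F_L(s,t)$ is $\sigma$-stable for every $L\ge2$.*

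### 4.2. The block structure

The terms of direction 1 that fall in cells $(g_1,g_2,g_3)$ with $g_2=g_3$ come from the products $\mathbf b_p(g)\otimes\mathbf c_p(g)$. We call these terms *diagonal*, and use the same word in the other directions. By (4.1), the only products that occur are

$$
\begin{aligned}
\mathbf b_p(g)\otimes\mathbf c_p(g)&:\quad s\,\mathbf e_i\otimes\mathbf e_{i+1}\ \ (g=y),\qquad s\,\mathbf e_{i+2}\otimes\mathbf e_i\ \ (g=z),\\
\mathbf a_p(g)\otimes\mathbf c_p(g)&:\quad s^2\,\mathbf e_{i+1}\otimes\mathbf e_{i+1}\ \ (g=y),\\
\mathbf a_p(g)\otimes\mathbf b_p(g)&:\quad s\,\mathbf e_i\otimes\mathbf e_{i+2}\ \ (g=x),\qquad s\,\mathbf e_{i+1}\otimes\mathbf e_i\ \ (g=y).
\end{aligned}
$$

Hence, in each cell, the diagonal terms of direction $k$ lie in the coordinate subspace $\mathcal U_k$, where

$$
\mathcal U_1=\mathcal L_1(P^2,I),\qquad\mathcal U_2=\mathcal L_2(I,I),\qquad\mathcal U_3=\mathcal L_3(P,I).
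\tag{4.2}
$$

Let $Q$ be the coordinate projection that deletes $\mathcal U_1$ in the cells with $g_2=g_3$, deletes $\mathcal U_2$ in those with $g_1=g_3$, and deletes $\mathcal U_3$ in those with $g_1=g_2$. It annihilates all diagonal terms.

Assign the variables $\mathbf u_{i,\omega}(g)$, $\mathbf v_{i,\omega}(g)$, $\mathbf w_{i,\omega}(g)$ to the subspace $E=\operatorname{span}(x,y,g)$. Their nondiagonal terms lie in cells indexed by $g$ and two different vectors attached to $\omega$. These three indices span $E$. We obtain orthogonal decompositions

$$
QJ=\bigoplus_{\dim E\in\{2,3\}}M_E(s,t),\qquad\mathcal N=\bigoplus_{\dim E=2}\mathcal N_E,
\tag{4.3}
$$

where $M_E$ maps the variables assigned to $E$ to the cells whose indices span $E$. For a plane $E$, we have $\mathcal N_E\subset\ker M_E$ and $\dim\mathcal N_E=6|\Omega(E)|$.

The terms with coefficient $t$ in (4.1) take care of the planes.

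**Lemma 4.2.** *There are a table of matrices of norm at most 1 and a nonzero polynomial $\phi_2$ such that $\ker M_E(s,t)=\mathcal N_E$ for all planes $E$ whenever $\phi_2(s,t)\ne0$.*

*Proof.* All planes give the same matrix, so take $E=\mathbb F^2$. The entries of $M_E$ have degree at most two in $t$. The coefficient $M^\infty$ of $t^2$ is $Q$ composed with the Jacobian, on $\mathbb R^3\otimes\mathbb R^E$, of the family

$$
\big((A_\omega\mathbf e_i)[x'],\ (B_\omega\mathbf e_i)[y'],\ (C_\omega\mathbf e_i)[z']\big)_{i,\omega}.
$$

It suffices to arrange that $\dim\ker M^\infty=6|\Omega(E)|$. Indeed, a nonzero minor of $M^\infty$ of maximal size is the leading coefficient in $t$ of the corresponding minor of $M_E$, and we take the latter as $\phi_2$.

In $M^\infty$ each variable affects a single cell. Direction 1 is present in the cell $(g_1,g_2,g_3)$ exactly when $g_2,g_3$ are independent. It then comes from the unique $\omega$ with $(y',z')=(g_2,g_3)$, and its nine variables parametrize $\mathcal L_1(B_\omega,C_\omega)$. The other directions are analogous. There are three cases.

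*The cell is $(x',y',z')$ for some $\omega$.* Nothing is deleted. After changes of basis, the block is the Jacobian of the three triples $(\mathbf e_i,\mathbf e_i,\mathbf e_i)$. It has rank 21 and nullity 6.

*At most one direction is present.* If none is, there are no variables. If exactly one is, then $g_1,g_2,g_3$ are distinct, so nothing is deleted and the block is injective.

*At least two directions are present, and the cell is not of the first kind.* The directions present come from different pairs $\omega$. If direction $k$ is absent, put the space $\mathcal U_k$ in its place. This is the only space that $Q$ can delete in the cell. So the block is injective if the sum of the three spaces is direct, which is condition (2.1). Each of the three quotients in (2.1) contains a matrix of the table, and no table entry occurs twice. The quotients therefore range over all of $\mathrm{GL}_3(\mathbb R)^3$ as the table varies. By Lemma 2.3, (2.1) holds for a generic table.

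There are finitely many cells, so a generic table works for all of them. The nullity of $M^\infty$ is then $6|\Omega(E)|$. Scaling all matrices by a common small factor preserves (2.1). ∎

The terms with coefficient $s$ take care of the three-dimensional subspaces. For these, $M_E$ is square: it has 27 rows and 27 columns for each ordered basis of $E$.

**Lemma 4.3.** *If $\dim E=3$, then $\det M_E(s,0)$ is a nonzero polynomial in $s$.*

The proof uses that $\mathbb F$ has characteristic two, and is given in Appendix A.

### 4.3. Proof of Theorem 1.2(1)

*Proof of Proposition 4.1.* Fix the table of Lemma 4.2. If $\dim E=3$, identify $E$ with $\mathbb F^3$. Then $M_E$ is determined by a function from $\Omega(\mathbb F^3)$ to the finite set of triples in the table. So only finitely many polynomial matrices $M_E(s,t)$ occur, for all $L$ together. Their determinants are nonzero polynomials by Lemma 4.3. Let $\phi$ be the product of these determinants and $\phi_2$.

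Suppose $\phi(s,t)\ne0$. By (4.3), $\ker QJ=\mathcal N$. Let $\sigma$ be the least nonzero singular value among the finitely many possible blocks. It does not depend on $L$, and

$$
\|J\xi\|\ge\|QJ\xi\|\ge\sigma\operatorname{dist}(\xi,\mathcal N).\qquad∎
$$

*Proof of Theorem 1.2(1).* Fix $s,t\in(0,1)$ with $\phi(s,t)\ne0$. The family $\mathcal F_L(s,t)$ has $3(8^L-1)(8^L-8)=\frac13(n-3)(n-24)$ members, and its vectors have norm at most 2. By Lemma 2.2, every subfamily has $\kappa\le4\sqrt3/\sigma$. ∎

## 5. Arbitrary dimensions

We now glue $m^2$ copies of a large subfamily of $\mathcal F_L$. The loss in conditioning must be independent of $m$. We therefore need $m$ changes of basis whose pairwise quotients are generic in a uniform way.

### 5.1. The twists

For $k=1,2,3$, consider matrices $S_k\in\mathrm{GL}_3(\mathbb R)$ and angles $\vartheta_{kj}\in(0,\pi/2)$, $j\in\mathbb Z_3$. For any choice of the nine signs, put

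$$
D_k=S_k\operatorname{diag}\big(e^{\pm\sqrt{-1}\,\vartheta_{kj}}\big)_{j\in\mathbb Z_3}S_k^{-1}.
\tag{5.1}
$$

**Lemma 5.1.** *The $S_k$ and $\vartheta_{kj}$ can be chosen so that $\Lambda(D_1P^\alpha,D_2P^\beta,D_3)$ is invertible for all signs and all $\alpha,\beta\in\mathbb Z_3$.*

*Proof.* Each of the finitely many determinants is a holomorphic function of $(S,\vartheta)$ on the connected manifold $\mathrm{GL}_3(\mathbb C)^3\times\mathbb C^9$. It is not identically zero, by Lemma 2.3 and the density of the invertible diagonalizable matrices. Their product is thus not identically zero, and so it cannot vanish on an open set of real points. ∎

Fix such a choice. Let $\tau>0$ be the least singular value among the matrices in Lemma 5.1, and let $\rho=\max_k\|S_k\|\|S_k^{-1}\|$. Next, fix $s,t$ with

$$
\phi(s,t)\neq0\quad\text{and}\quad0<s,t\le\eta:=\min\{1,\tau/(56\rho)\},
$$

and let $\sigma$ be as in Proposition 4.1. All these numbers are absolute constants.

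Let $1\le m\le L-2$. On $\mathbb R^{2^m}$ there are $m+1$ anticommuting symmetric involutions, which we call $\Gamma_*$ and $\Gamma_\mu$, $\mu\in\mathbb Z_m$. One may take the Jordan–Wigner matrices $Z^{\otimes m}$ and $Z^{\otimes j}\otimes X\otimes I^{\otimes(m-j-1)}$, $0\le j<m$, where $Z=\operatorname{diag}(1,-1)$ and $X$ swaps the coordinates of $\mathbb R^2$. The matrices

$$
R_\mu(\vartheta)=\sqrt{\cos\vartheta}\;\Gamma_*+\sqrt{1-\cos\vartheta}\;\Gamma_\mu
$$

are symmetric involutions, and $R_\mu R_\nu+R_\nu R_\mu=2\cos\vartheta\cdot I$ for $\mu\ne\nu$. Hence $R_\mu R_\nu$ is orthogonal with eigenvalues in $\{e^{\pm\sqrt{-1}\vartheta}\}$.

Write $G=\bar G\times\mathbb F^m$, with projection $g\mapsto\bar g$, and identify

$$
\mathcal H=\mathbb R^3\otimes\mathbb R^{\bar G}\otimes\mathcal K,\qquad\mathcal K=\mathbb R^{\mathbb F^m}\cong(\mathbb R^{2^m})^{\otimes3}.
$$

For $j\in\mathbb Z_3$, let $R^{(j)}_\mu(\vartheta)$ act as $R_\mu(\vartheta)$ on the $j$th factor of $\mathcal K$. Define

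$$
T_{k,\mu}=\sum_{j\in\mathbb Z_3}(S_k\mathbf e_j\mathbf e_j^TS_k^{-1})\otimes I\otimes R_\mu^{(j)}(\vartheta_{kj}).
$$

This is an involution of norm at most $\rho$. For $\mu\ne\nu$, the three orthogonal matrices $R^{(j)}_\mu R^{(j)}_\nu$ commute. So, in a suitable orthonormal basis of $\mathcal K\otimes\mathbb C$, the product $T_{k,\mu}T_{k,\nu}$ is a direct sum of matrices $D_k$ as in (5.1).

Let $\mathcal F'$ be the subfamily of $\mathcal F_L(s,t)$ in which $\bar x,\bar y$ are independent.

**Lemma 5.2.** *For $k=1,2,3$, let $T_k=T_{k,\mu_k}T_{k,\nu_k}$ with $\mu_k\ne\nu_k$. For all $\xi=(\mathbf u_p,\mathbf v_p,\mathbf w_p)_p$ indexed by $\mathcal F'$,*

$$
\Big\|\sum_p\big(\mathbf u_p\otimes T_2\mathbf b_p\otimes\mathbf c_p+\mathbf a_p\otimes\mathbf v_p\otimes T_3\mathbf c_p+T_1\mathbf a_p\otimes\mathbf b_p\otimes\mathbf w_p\big)\Big\|\ge\frac\tau2\|\xi\|.
$$

*Proof.* Let $\mathfrak T_k$ be the sum of the terms of direction $k$ in $J\xi$. The tensor in the statement is

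$$
\Psi(\mathfrak T_1,\mathfrak T_2,\mathfrak T_3):=(I\otimes T_2\otimes I)\mathfrak T_1+(I\otimes I\otimes T_3)\mathfrak T_2+(T_1\otimes I\otimes I)\mathfrak T_3 .
$$

Each $T_k$ is conjugate by $S_k\otimes I$ to an orthogonal matrix, so $\|\Psi\|\le\sqrt3\rho$.

Let $\mathcal M_1$ consist of the tensors whose cell $(g_1,g_2,g_3)$ lies in $\mathcal U_1$ if $\bar g_2=\bar g_3$, and in $\mathcal L_1(I,I)$ otherwise. Define $\mathcal M_2$ and $\mathcal M_3$ analogously. The map $\Psi$ preserves the index $(\bar g_1,\bar g_2,\bar g_3)$. For a fixed value of this index, $\mathcal M_k$ is either $\mathcal U_k\otimes\mathcal K^{\otimes3}$ or $\mathcal L_k(I,I)\otimes\mathcal K^{\otimes3}$.

Complexify, and in the $k$th copy of $\mathcal K$ choose the basis that splits $T_k$. The restriction of $\Psi$ to $\mathcal M_1\times\mathcal M_2\times\mathcal M_3$ becomes an orthogonal sum of matrices from Lemma 5.1. Therefore

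$$
\|\Psi(\mathfrak M_1,\mathfrak M_2,\mathfrak M_3)\|^2\ge\tau^2\sum_k\|\mathfrak M_k\|^2\qquad\text{for }\mathfrak M_k\in\mathcal M_k .
\tag{5.2}
$$

Now expand $\mathfrak T_1$ by (4.1), and write $\|\mathbf u\|^2=\sum_p\|\mathbf u_p\|^2$. The main term $\sum_p\mathbf u_p\otimes\mathbf e_i[y]\otimes\mathbf e_i[z]$ has norm $\|\mathbf u\|$, and it lies in $\mathcal M_1$ because $\bar y\ne\bar z$. The diagonal terms lie in $\mathcal M_1$ by (4.2), and they occupy other cells. So the sum $\mathfrak M_1$ of the main and diagonal terms has norm at least $\|\mathbf u\|$.

Nine terms remain. Each has a coefficient at most $\eta$ and involves two different vectors attached to $\omega$. In each term, different $\omega$ thus occupy different cells, which bounds its norm by $\sqrt3\eta\|\mathbf u\|$. Hence $\|\mathfrak T_1-\mathfrak M_1\|\le9\sqrt3\eta\|\mathbf u\|$.

The same estimates hold in directions 2 and 3, where seven and nine terms remain. Together with (5.2), they give

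$$
\|\Psi(\mathfrak T_1,\mathfrak T_2,\mathfrak T_3)\|\ge(\tau-27\rho\eta)\|\xi\|\ge\frac\tau2\|\xi\|.\qquad∎
$$

### 5.2. Proof of Theorem 1.2(2)

Let $(\mathbf f_\lambda)_{\lambda\in\mathbb Z_m}$ be the standard basis of $\mathbb R^m$. In $\mathbb R^m\otimes\mathcal H$, consider the family of triples

$$
\big(\mathbf f_\lambda\otimes T_{1,\mu}\mathbf a_p,\ \ \mathbf f_\mu\otimes T_{2,\nu}\mathbf b_p,\ \ \mathbf f_\nu\otimes T_{3,\lambda}\mathbf c_p\big),
\tag{5.3}
$$

where $p$ runs through $\mathcal F'$ and $\lambda+\mu+\nu=0$ in $\mathbb Z_m$. Its Jacobian is an orthogonal sum of blocks, one for each subspace $\mathbf f_\lambda\otimes\mathbf f_\mu\otimes\mathbf f_\nu\otimes\mathcal H^{\otimes3}$ with $(\lambda,\mu,\nu)\in\mathbb Z_m^3$. Put $\gamma=\lambda+\mu+\nu$.

If $\gamma=0$, the block is the Jacobian of a transformed copy of $\mathcal F'$. This copy is $\sigma\rho^{-4}$-stable by Lemma 2.2. The spaces $\mathcal N$ of these copies add up to the space $\mathcal N$ of (5.3).

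If $\gamma\ne0$, the three directions come from the copies $(\lambda-\gamma,\mu,\nu)$, $(\lambda,\mu-\gamma,\nu)$ and $(\lambda,\mu,\nu-\gamma)$. The block maps its variables to

$$
\sum_p\big(\mathbf u_p\otimes T_{2,\nu}\mathbf b_p\otimes T_{3,\lambda-\gamma}\mathbf c_p+T_{1,\mu-\gamma}\mathbf a_p\otimes\mathbf v_p\otimes T_{3,\lambda}\mathbf c_p+T_{1,\mu}\mathbf a_p\otimes T_{2,\nu-\gamma}\mathbf b_p\otimes\mathbf w_p\big).
$$

Apply $T_{1,\mu-\gamma}\otimes T_{2,\nu-\gamma}\otimes T_{3,\lambda-\gamma}$ and absorb these involutions into $\mathbf u_p,\mathbf v_p,\mathbf w_p$, respectively. The result has the form treated in Lemma 5.2. So the least singular value of the block is at least $\frac12\tau\rho^{-4}$.

The family (5.3) is therefore $\rho^{-4}\min\{\sigma,\tau/2\}$-stable, and its vectors have norm at most $2\rho$. By Lemma 2.2, all its subfamilies satisfy

$$
\kappa\le K:=\frac{4\sqrt3\,\rho^6}{\min\{\sigma,\tau/2\}},
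$$

also after padding with zeros. This constant covers part 1 as well.

It remains to count. The dimension is $n'=3m8^L$, and the number of triples is

$$
3m^2\,8^{2m}(8^{L-m}-1)(8^{L-m}-8)\ge\frac{n'^2}3\big(1-9\cdot8^{m-L}\big).
$$

Given a large $n$, let $L$ be the least integer with $n\le\frac32L8^L$, and put $m=\lfloor n/(3\cdot8^L)\rfloor$. Then

$$
\frac{L-1}{16}-1<m\le\frac L2\qquad\text{and}\qquad\frac m{m+1}\,n\le n'\le n .
$$

Both $L$ and $m$ are of order $\log n$, and $1\le m\le L-2$. The number of triples is thus at least $(1-O(1/\log n))\,n^2/3$. Increasing $c_0$ makes the statement empty for the finitely many remaining $n$. ∎

## 6. Conclusions

For real $n\times n\times n$ tensors, the smallest condition number stays below an absolute constant up to ranks asymptotic to the generic rank. The condition number of a random rank-1 tuple diverges in the same regime. Closeness to the generic rank therefore does not by itself make a decomposition sensitive.

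Our results do not cover the last $O(n)$ ranks when $n=3\cdot8^L$, nor the last $O(n^2/\log n)$ ranks for general $n$. We do not know whether $\kappa_{\min}$ is bounded there. The optimal value of $K$ and the extension to other formats also remain open.

## Appendix A. Proof of Lemma 4.3

Let $t=0$ and $\dim E=3$. In cells indexed by bases of $E$, nothing is deleted and no diagonal terms occur. By (4.1), the triple $(i,\omega)$ contributes

$$
\begin{aligned}
&\mathbf u\otimes\Big(\mathbf e_i[y]\otimes\mathbf e_i[z]+s\,\mathbf e_{i+2}[x]\otimes\mathbf e_i[z]+s^2(\mathbf e_{i+2}[x]+\mathbf e_{i+2}[z])\otimes\mathbf e_{i+1}[y]\Big)\\
&+\mathbf e_i[x]\otimes\mathbf v\otimes\mathbf e_i[z]+s\,\mathbf e_{i+1}[y]\otimes\mathbf v\otimes\mathbf e_i[z]+s\,\mathbf e_i[x]\otimes\mathbf v\otimes\mathbf e_{i+1}[y]\\
&+\Big(\mathbf e_i[x]\otimes\mathbf e_i[y]+s\,\mathbf e_i[x]\otimes\mathbf e_{i+2}[z]+s^2\,\mathbf e_{i+1}[y]\otimes(\mathbf e_{i+2}[x]+\mathbf e_{i+2}[z])\Big)\otimes\mathbf w .
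\end{aligned}
\tag{A.1}
$$

Suppose that $\det M_E(s,0)$ vanishes identically. Then there is a nonzero polynomial vector $\xi(s)$ with $M_E(s,0)\xi(s)=0$. Dividing by a power of $s$, we may assume $\xi(0)\ne0$. We will show that $\xi(0)=0$.

Fix $i$. For $j\in\mathbb Z_3$ and a basis $(f,g,h)$ of $E$, name the coordinates of $\xi(s)$ as follows:

- $u^j(f,g,h)$ is coordinate $i+j$ of $\mathbf u_{i,\omega}(f)$, where $(y,z)=(g,h)$;
- $v^j(f,g,h)$ is coordinate $i+j$ of $\mathbf v_{i,\omega}(g)$, where $(x,z)=(f,h)$;
- $w^j(f,g,h)$ is coordinate $i+j$ of $\mathbf w_{i,\omega}(h)$, where $(x,y)=(f,g)$.

At $s=0$ and for $j\ne0$, the positions $j00$, $0j0$, $00j$ relative to $i$ contain only $u^j$, $v^j$, $w^j$, respectively. Hence, for every $i$,

$$
u^j,\ v^j,\ w^j=O(s)\qquad(j\ne0).
\tag{A.2}
$$

We now use the positions $000$, $100$, $020$ and $120$ relative to $i$. Relative to $i\pm1$, these are the positions

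$$
111,\ 222,\quad 211,\ 022,\quad 101,\ 212,\quad 201,\ 012 .
$$

Of these eight, only $022$ occurs in (A.1). Its contribution is $s$ times a coordinate $w^2$, which is $O(s^2)$ by (A.2). Since $x+y+z=0$, the four entries of the cell $(f,g,h)$ give

$$
\begin{aligned}
u^0(f,g,h)+v^0(f,g,h)+w^0(f,g,h)&=0,\\
u^1(f,g,h)+s\,v^0(f+h,g,h)&=O(s^2),\\
v^2(f,g,h)+s\,u^0(f,g+h,h)+s\,w^0(f,f+g,h)&=0,\\
s\,u^1(f,g+h,h)+s\,v^2(f+h,g,h)+s^2w^0(g,f,h)+s^2w^0(f+g,f,h)&=0 .
\end{aligned}
$$

Substitute the second equation at $(f,g+h,h)$ and the third at $(f+h,g,h)$ into the fourth. Then use the first at $(f+h,g+h,h)$, divide by $s^2$, and put $s=0$. Writing $w$ for $w^0$ at $s=0$, we obtain

$$
w(f+h,g+h,h)+w(g,f,h)=w(f+h,f+g+h,h)-w(f+g,f,h).
\tag{A.3}
$$

Put $g_1=f+h$, $g_2=g$ and $g_3=f+g$. This substitution is a bijection on the ordered bases of $E$. In characteristic two we have $h=g_1+g_2+g_3$, so permuting $g_1,g_2,g_3$ does not change $h$. For $k\ne l$, let $F_{kl}=w(g_k,g_l+h,h)$. Applied to all six orderings, (A.3) says that

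$$
F_{jk}+F_{kj}=F_{jl}-F_{lj}\qquad\text{whenever }\{j,k,l\}=\{1,2,3\}.
\tag{A.4}
$$

The left side is symmetric in $j,k$. Hence $F_{jl}-F_{lj}$ depends only on $l$; call it $d_l$. Antisymmetry gives $d_1+d_2=d_1+d_3=d_2+d_3=0$, so all $d_l$ vanish. Thus $F$ is symmetric, and (A.4) gives $F=0$. As $F_{21}=w(g,f,h)$, we conclude that $w^0=0$ at $s=0$.

For $t=0$, the family (4.1) is invariant under exchanging the first and third tensor factors together with $x$ and $z$. So $u^0=0$ at $s=0$ as well, and the equation at position $000$ gives $v^0=0$. This holds for every $i$. Together with (A.2), it shows that $\xi(0)=0$, a contradiction. ∎

## References

1. H. Abo, G. Ottaviani and C. Peterson, *Induction for secant varieties of Segre varieties*, Trans. Amer. Math. Soc. 361 (2009). Numbering as in arXiv:math/0607191.
2. C. Beltrán, P. Breiding and N. Vannieuwenhoven, *Pencil-based algorithms for tensor rank decomposition are not stable*, SIAM J. Matrix Anal. Appl. 40 (2019). arXiv:1807.04159.
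3. C. Beltrán, P. Breiding and N. Vannieuwenhoven, *The average condition number of most tensor rank decomposition problems is infinite*, Found. Comput. Math. 23 (2023). arXiv:1903.05527.
4. P. Breiding and N. Vannieuwenhoven, *The condition number of join decompositions*, SIAM J. Matrix Anal. Appl. 39 (2018). arXiv:1611.08117.
5. P. Breiding and N. Vannieuwenhoven, *On the average condition number of tensor rank decompositions*, IMA J. Numer. Anal. 40 (2020). Numbering as in arXiv:1801.01673.
6. N. Dewaele, P. Breiding and N. Vannieuwenhoven, *The condition number of many tensor decompositions is invariant under Tucker compression*, arXiv:2106.13034.
7. M. Fickus, D. G. Mixon and J. C. Tremain, *Steiner equiangular tight frames*, Linear Algebra Appl. 436 (2012). arXiv:1009.5730.
8. T. Lickteig, *Typical tensorial rank*, Linear Algebra Appl. 69 (1985).
9. T. Ma, J. Shi and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, Proc. 57th IEEE FOCS (2016).
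10. V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl. 52/53 (1983).
11. L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory 20 (1974).
12. R. M. Wilson, *An existence theory for pairwise balanced designs I*, J. Combin. Theory Ser. A 13 (1972).
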